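# Long Varshamov–Tenengolts Codes Are Optimal on All but an Exponentially Small Fraction of Binary Words

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Varshamov–Tenengolts code $VT_0(n)$ is conjectured to be a largest binary single deletion code. We prove that, for large $n$, this is true once an exponentially small fraction of the words is forbidden. More precisely, for every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and every $a$, $VT_a(n)$ is the unique largest code among those whose words outside $VT_a(n)$ have at least $\varepsilon n$ runs and VT-weight at most $(1/4+c)n^2$. This range extends beyond the median VT-weight. Two further results hold for large $n$, with no condition on runs but with an additive error $2^{\varepsilon n}$. First, the inequalities conjectured by No hold up to VT-weight $(1/4+c)n^2$. Second, a code that contains all words of one VT-weight within $cn^2$ of $n^2/4$ is no larger than the VT code containing them. All three results also hold for the linear programming relaxation, which without restrictions exceeds $|VT_0(n)|$ by an exponential amount. The unrestricted conjecture remains open.

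**Keywords:** deletion channel; linear programming; maximum independent set; stability; Varshamov–Tenengolts code

## 1. Introduction

A deletion removes a symbol without telling the receiver where it was. Even for binary words and one deletion, the largest size of a code that corrects this error is unknown. Sloane's survey [1] describes the history of the problem.

The best known codes are those of Varshamov and Tenengolts [2]. The VT-weight of a binary word $x$ is $v(x)=\sum_i i\,x_i$, and $VT_a(n)$ consists of the words of length $n$ with $v(x)\equiv a \pmod{n+1}$. Levenshtein proved that these codes correct a deletion [3] and are perfect [4]. It is conjectured that $VT_0(n)$ is always optimal. This is known for $n\le 11$. For $n=11$, No [5] lowered the upper bound to 173, and Nakasho et al. [6] closed the remaining gap.

The best upper bounds for large $n$ come from the Linear Programming (LP) relaxation of Kulkarni and Kiyavash [7]; see also [8,9]. Chee, Vu and Vu [10] recently showed that its value exceeds $|VT_0(n)|$ by $O(1.48208^n)$. They also showed that the excess is $\Omega(1.452036^n/n)$. Thus this relaxation cannot prove the conjecture, even up to an error of $1.45^n$.

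No [5] proposed to approach the conjecture one range of VT-weights at a time. Let $S_{n,i}$ be the *layer* of words of length $n$ and VT-weight $i$, and put $\mathcal C_i=\mathcal C\cap S_{n,i}$ for a code $\mathcal C$. No showed that $VT_0(n)$ is optimal if and only if every single deletion code satisfies

$$|\mathcal C_0|+|\mathcal C_1|+\cdots+|\mathcal C_m|\le |S_{n,m}|+|S_{n,m-(n+1)}|+|S_{n,m-2(n+1)}|+\cdots \tag{1}$$

for all $m\equiv n(n+1)/2 \pmod{n+1}$. The same paper proves (1) for $m=n+1$ and checks further cases with $n\le16$ by computer.

The median VT-weight, about $n^2/4$, is a natural threshold for (1). For fixed $c>0$ and $m\le(1/4-c)n^2$, the inequality involves an exponentially small fraction of all words. For $m\ge(1/4+c)n^2$, it involves all but an exponentially small fraction.

In this paper, we pass this threshold for all large $n$. We show that a VT code cannot be improved, or even matched, by bringing in words with at least $\varepsilon n$ runs and VT-weight at most $(1/4+c)n^2$, where $c=c(\varepsilon)>0$. There is no limit on the number of codewords exchanged. We then obtain (1) in the same range with additive error $2^{\varepsilon n}$. We also show that one layer near the median determines, up to $2^{\varepsilon n}$ words, any code that contains it and is at least as large as the corresponding VT code.

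Our proof uses two ingredients from earlier work: the splicing of layers from [5], and the deletion histories and dual weights from [10]. The new ingredient is a lower bound on the number of words of length $n-1$ that an exchange leaves uncovered. Its proof uses exponential weights and a commutator, ideas borrowed from unique continuation for differential equations [11], but needs no result from that theory.

Section 2 introduces exchanges and the basic tools. Section 3 states the results and reduces them to the bound on uncovered words, which is proved in Section 4. Section 5 describes what remains open.

### Notation

Let $\mathcal X=\{0,1\}$ and $N=n+1$. For a word $x$, let $r(x)$ be its number of runs, and let $\mathcal B_D(x)$ and $\mathcal B_I(x)$ be its single deletion and insertion balls. Then $|\mathcal B_D(x)|=r(x)$. Two distinct words are *confusable* if their deletion balls meet, and a single deletion code is a set with no confusable pair. For a function $\varphi$ on words, put

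$$D\varphi(x)=\sum_{y\in\mathcal B_D(x)}\varphi(y).$$

We write $\|\cdot\|$ for the $\ell^1$ norm and $\mathbf e(s)=e^{2\pi \mathrm i s}$. The subscript of $VT_a(n)$ is read modulo $N$.

## 2. Preliminaries

### 2.1. LP Relaxation and Exchanges

**Definition 1.** *A fractional code is a function $f:\mathcal X^n\to[0,1]$ such that $\sum_{x\in\mathcal B_I(y)}f(x)\le1$ for all $y\in\mathcal X^{n-1}$. Its size is $\sum_x f(x)$.*

The single deletion codes are the fractional codes with values in $\{0,1\}$.

**Definition 2.** *An exchange of $V=VT_a(n)$ is a function $g=f-1_V$, where $f$ is a fractional code. Its uncovered part is*

$$u(y)=1-\sum_{x\in\mathcal B_I(y)}f(x)\ge0,\qquad y\in\mathcal X^{n-1}.$$

*The exchange is $\varepsilon$-regular if $g(x)=0$ whenever $r(x)<\varepsilon n$.*

Note that $g\le0$ on $V$ and $g\ge0$ outside $V$. Since $V$ is perfect [4], each $\mathcal B_I(y)$ contains exactly one word of $V$. Hence $u(y)=-\sum_{x\in\mathcal B_I(y)}g(x)$, and every $\varphi:\mathcal X^{n-1}\to\mathbb C$ satisfies

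$$\sum_x g(x)\,D\varphi(x)=-\sum_y u(y)\varphi(y). \tag{2}$$

We put $\delta(x)=(v(x)-a)/N\in\mathbb R/\mathbb Z$, so that $V=\{x:\delta(x)=0\}$. All constants below are independent of $a$.

### 2.2. Drops and Profiles

Deleting position $i$ of $x$ lowers the VT-weight by the *drop* $p_i=i\,x_i+\sum_{j>i}x_j$. More generally, if $x\setminus A$ is obtained by deleting a set $A$ of positions, then

$$v(x\setminus A)=v(x)-\sum_{i\in A}p_i+\sum_{i,j\in A,\ i<j}x_j. \tag{3}$$

The drop of a 0 is the number of ones to its right. The drop of a 1 is the total number of ones plus the number of zeros to its left. Thus, for words of length at most $n$, drops lie in $\{0,\dots,n\}$ and are constant on runs.

The drops increase strictly as we list the 0-runs from right to left and then the 1-runs from left to right. We call the place of a run in this list its *rank*. If $r=r(x)$, the $j$th run from the left has rank

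$$\frac{r-j}2+O(1)\ \text{ for a 0-run},\qquad \frac{r+j}2+O(1)\ \text{ for a 1-run}. \tag{4}$$

Let $R(x)\subset[0,1]$ be the set of the $r(x)$ drops divided by $N$. The *profile* $\nu_x$ is the uniform probability measure on $R(x)$. Let $\mathcal P$ be the compact metrizable space of probability measures on $[0,1]$ under weak convergence.

Let $y\in\mathcal B_D(x)$, and choose one symbol from each run of $y$. These symbols lie in distinct runs of $x$ and miss at most two runs. By (3), their drops in $x$ and in $y$ differ by at most one. Therefore $r(x)-2\le r(y)\le r(x)$, and every Lipschitz function $\psi$ on $[0,1]$ satisfies

$$\Big|\sum_{s\in R(x)}\psi(s)-\sum_{s\in R(y)}\psi(s)\Big|\le2\sup|\psi|+\operatorname{Lip}(\psi). \tag{5}$$

In particular, one or two deletions move the profile by $o(1)$, uniformly over words with at least $\varepsilon n$ runs. Also, confusable words differ by at most 2 in their number of runs and by at most $n$ in VT-weight.

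**Lemma 1.** *If $n\to\infty$ along a sequence of words $x\in\mathcal X^n$ whose profiles converge to Lebesgue measure, then $v(x)=n^2/4+o(n^2)$.*

**Proof.** We have $r=r(x)\to\infty$, and the drop of rank $k$ is $kn/r+o(n)$, uniformly in $k$. The number of ones lies between the largest drop of a 0-run and the smallest drop of a 1-run, so it is $n/2+o(n)$.

Consider a position $i$ in the $j$th run. By (4), applied to this run and its neighbors, there are $(r-j)n/(2r)+o(n)$ ones to the right of $i$ and $jn/(2r)+o(n)$ zeros to its left. Hence there are $jn/(2r)+o(n)$ ones to its left, and $i=jn/r+o(n)$. The number of ones to the right of $i$ is therefore $(n-i)/2+o(n)$. Summing over $i$ proves the lemma. □

### 2.3. Deletion Histories

We use the following description from [10, Section 3.1]. Perform each deletion by removing the last symbol of a run. A sequence of $k$ deletions from $x$ then corresponds to a set $Z$ of $k$ positions with a *valid* ordering, meaning that each position ends a run at the time of its removal.

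Validity is a separate condition on each maximal interval $J$ of $Z$, because the position after $J$ is never removed. Fix $A\subset Z$, and choose uniformly an ordering of $Z$ in which $A$ comes first. The induced orderings of the intervals are independent. Hence the number of valid orderings in which $A$ comes first is

$$|A|!\,(k-|A|)!\prod_J\alpha(J,A\cap J), \tag{6}$$

where $\alpha(J,A\cap J)\in[0,1]$ depends only on its arguments and on $x$. For $J=\{i\}$, this factor is 1 if $i$ ends a run of $x$ and 0 otherwise. We denote it by $\alpha_i$.

The weights in the next lemma are those of [10]. We include the pointwise estimate that we need.

**Lemma 2.** *For every $\varepsilon>0$ there is $\beta>0$ such that, for large $n$, some function $w\ge1/(6n)$ on $\mathcal X^{n-1}$ satisfies $|Dw(x)-1|\le e^{-\beta n}$ for all $x\in\mathcal X^n$ with $r(x)\ge\varepsilon n$.*

**Proof.** For a word $x$ of length at most $n$, let

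$$P_x(t)=\sum_{k\ge0}\frac{(-t)^k}{k!}D^k1(x)=\sum_Z\prod_J(-t)^{|J|}\alpha(J,\emptyset).$$

Let $\Pi_j$ be the last sum restricted to $Z\subset\{1,\dots,j\}$, with $\Pi_0=\Pi_{-1}=1$. Then

$$\Pi_j=\Pi_{j-1}+\sum_{i=1}^j(-t)^i\,\alpha([j-i+1,j],\emptyset)\,\Pi_{j-i-1}.$$

Let $0\le t\le1/10$. If all earlier ratios are at least $1/2$, then $|\Pi_j/\Pi_{j-1}-1|\le\sum_{i\ge1}(2t)^i\le3t$. By induction this holds for all $j$, and the recurrence then gives $\Pi_j/\Pi_{j-1}=1-t\alpha_j+O(t^2)$. Thus

$$(1-3t)^n\le P_x(t)\le\exp\big(-t\,r(x)+O(t^2n)\big).$$

Choose $t_0>0$ small in terms of $\varepsilon$, and put $w(y)=\int_0^{t_0}P_y(t)\,dt$. For large $n$, we have $w(y)\ge\int_0^{1/(3n)}(1-3tn)\,dt=1/(6n)$. Since $P'=-DP$, we also have $Dw(x)=1-P_x(t_0)$, which proves the lemma. □

## 3. Optimality Beyond the Median

### 3.1. Main Results

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$ and every $a$. Let $\mathcal C\ne VT_a(n)$ be a single deletion code of length $n$. If every word of $\mathcal C\setminus VT_a(n)$ has at least $\varepsilon n$ runs and VT-weight at most $(1/4+c)n^2$, then $|\mathcal C|<|VT_a(n)|$.*

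For a uniformly random word, $r(x)-1$ is binomial with mean $(n-1)/2$, and $v(x)$ is a sum of independent terms with mean $n(n+1)/4$. Take $\varepsilon=1/4$. By Hoeffding's inequality, the conditions of Theorem 1 fail with probability $e^{-\Omega(n)}$. This gives the following corollary.

**Corollary 1.** *There is $c'>0$ such that, for all large $n$, $VT_0(n)$ is the unique largest single deletion code inside a set of at least $(1-2^{-c'n})2^n$ words.*

The next two theorems allow codewords with any number of runs.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $0\le m\le(1/4+c)n^2$, every single deletion code $\mathcal C\subset\mathcal X^n$ satisfies*

$$\sum_{i\le m}|\mathcal C_i|\le\sum_{j\ge0}|S_{n,m-jN}|+2^{\varepsilon n}.$$

*If $\sum_{i\le m}|\mathcal C_i|\ge\sum_{j\ge0}|S_{n,m-jN}|$, then $\mathcal C$ and $VT_m(n)$ differ in at most $2^{\varepsilon n}$ words of VT-weight at most $m$.*

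In particular, (1) holds with error $2^{o(n)}$ for all $m$ up to the median.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. Let $|m-n^2/4|\le cn^2$, and let $\mathcal C\subset\mathcal X^n$ be a single deletion code with $S_{n,m}\subset\mathcal C$ and $|\mathcal C|\ge|VT_m(n)|$. Then:*

1. *$\mathcal C$ and $VT_m(n)$ differ in at most $2^{\varepsilon n}$ words. In particular, $|\mathcal C|\le|VT_m(n)|+2^{\varepsilon n}$.*
2. *If $\mathcal C$ also contains every word of $VT_m(n)$ with fewer than $\varepsilon n$ runs, then $\mathcal C=VT_m(n)$.*

**Remark 1.** We prove all three theorems for fractional codes, with differences measured in $\ell^1$. In Theorem 1 the conditions then apply to the support of $f$, and in Theorem 3 containing a word $x$ means $f(x)=1$. In this generality, some restriction on $m$ is necessary in Theorem 2. By the lower bound of [10] quoted in Section 1, its fractional version fails for $m=n(n+1)/2$ and $\varepsilon\le1/2$.

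The theorems rest on the following proposition, proved in Section 4.

**Proposition 1.** *For all $\varepsilon,\kappa>0$ there is $c>0$ such that, for large $n$, every $\varepsilon$-regular exchange supported on $\{v\le(1/4+c)n^2\}$ satisfies $\|u\|\ge e^{-\kappa n}\|g\|$.*

### 3.2. Reduction to Proposition 1

Call an exchange *$c$-one-sided* if it is supported on $\{v\le(1/4+c)n^2\}$ or on $\{v\ge(1/4-c)n^2\}$.

**Lemma 3.** *For all $\varepsilon,\kappa>0$ there is $c>0$ such that, for large $n$, every $c$-one-sided exchange $g$ has the following properties.*

1. *If $g$ is $\varepsilon$-regular, then $\sum_xg(x)\le-e^{-\kappa n}\|g\|$.*
2. *In all cases, $\sum_xg(x)+2^{-\varepsilon n/2}\|g\|\le\frac12\,2^{\varepsilon n/2}$.*

**Proof.** Complementing all bits preserves confusability and runs, permutes the VT codes, and replaces $v$ by $n(n+1)/2-v$. After halving $c$, it therefore suffices to treat exchanges supported on $\{v\le(1/4+c)n^2\}$.

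1. Lemma 2 and (2) give
$$\sum_xg(x)=-\sum_yu(y)w(y)+\sum_xg(x)\big(1-Dw(x)\big)\le-\frac{\|u\|}{6n}+e^{-\beta n}\|g\|.$$
Now apply Proposition 1 with $\min(\kappa,\beta)/2$ in place of $\kappa$.

2. There are $2\binom{n-1}{j-1}$ words with $j$ runs. Choose $\varepsilon_1>0$ so that, for large $n$, at most $\frac14 2^{\varepsilon n/2}$ words have fewer than $\varepsilon_1n+4$ runs. Let $E$ be the set of words of $V$ with fewer than $\varepsilon_1n+2$ runs. Change $f=1_V+g$ to 1 on $E$ and to 0 on all words confusable with a word of $E$.

   The result is a fractional code. Its exchange $g'$ satisfies $g'(x)\in\{0,g(x)\}$ and $\|g-g'\|\le\frac14 2^{\varepsilon n/2}$. Since $V$ is perfect, a word with fewer than $\varepsilon_1n$ runs is in $E$ or is confusable with a word of $E$. Thus $g'$ is $\varepsilon_1$-regular. Part 1, with parameters $\varepsilon_1$ and $(\varepsilon\ln2)/2$, gives $\sum_xg'(x)+2^{-\varepsilon n/2}\|g'\|\le0$. Replacing $g'$ by $g$ raises the left side by at most $2\|g-g'\|$. □

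**Proof of Theorem 1.** Let $f$ be a fractional code satisfying the hypothesis. Obtain a fractional code $f'\ge f$ by raising $f$ to 1 on each word of $V$ that is not confusable with a word in the support of $f$.

The exchange $f'-1_V$ is supported on words with at least $\varepsilon n-2$ runs and VT-weight at most $(1/4+c)n^2+n$. It is therefore $(\varepsilon/2)$-regular and $2c$-one-sided. For small $c$, Lemma 3(1) gives $\sum f\le\sum f'\le|V|$, with equality throughout only if $f=f'=1_V$. □

**Proof of Theorem 2.** Let $V=VT_m(n)$. As in [5, Lemma 3], keep the given code on $\{v\le m\}$ and replace it by $V$ on $\{v>m\}$. The new words have VT-weight at least $m+N$, so none is confusable with a word that was kept. Apply Lemma 3(2) to the resulting exchange. □

**Proof of Theorem 3.** Let $V=VT_m(n)$, and let $f$ be a fractional code equal to 1 on $S_{n,m}$. The words of $\mathcal B_I(y)$ have VT-weights in $[v(y),v(y)+n]$. If this interval contains $m$, then the word of $V$ in $\mathcal B_I(y)$ belongs to $S_{n,m}$, so $f=1_V$ on $\mathcal B_I(y)$. Every other insertion ball lies in $\{v<m\}$ or in $\{v>m\}$.

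Consequently, the restrictions $g_-$ and $g_+$ of $f-1_V$ to these two sets are both exchanges. They are $c$-one-sided, have disjoint supports, and add up to $f-1_V$. Adding the inequalities of Lemma 3(2) for $g_-$ and $g_+$ proves part 1.

Under the hypothesis of part 2, $f=1_V$ on all words with fewer than $\varepsilon n-2$ runs. Thus $g_-$ and $g_+$ are $(\varepsilon/2)$-regular, and Lemma 3(1) forces both to vanish. □

## 4. Uncovered Words

We will show that an exchange with very small $\|u\|$ is concentrated on words with nearly uniform profile. By Lemma 1, such words lie near the median. A weighted estimate then shows that the exchange cannot stop just beyond the median.

### 4.1. Cancellation Among Deletion Histories

For $t\in\mathbb C$, let $M_t$ denote multiplication by $e^{tv/N}$. For $b\in\mathbb C$ and $k\ge1$, define

$$L=\sum_{j=0}^k\binom kj(-b)^jD^jM_tD^{k-j}. \tag{7}$$

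Every term with $j\ge1$ starts with $D$, so it can be controlled by (2). The next lemma bounds the whole sum. Its proof uses Mayer's graph expansion from statistical mechanics [12, Chapter 5].

**Lemma 4.** *Fix $t$ with $\operatorname{Re}t\ge0$. There are $\sigma_t,C_t>0$ such that, whenever $1\le k\le\sigma_tn$, $|b|\le1$, and $\Psi:\mathcal X^{n-k}\to[0,1]$, every $x\in\mathcal X^n$ satisfies*

$$|L\Psi(x)|\le e^{(\operatorname{Re}t)v(x)/N}\Big(\sum_{s\in R(x)}|1-be^{-ts}|+C_t\sqrt{kn}\Big)^k.$$

**Proof.** Put $q=e^{t/N}$ and $\eta=\sqrt{3k|q-1|}=O_t(\sqrt{k/n})$. Choose $\sigma_t\le1/4$ so that $\eta\le1$. By (3) and (6),

$$L\Psi(x)=k!\,q^{v(x)}\sum_{|Z|=k}\Psi(x\setminus Z)\,T(Z),$$

where

$$T(Z)=\sum_{A\subset Z}\ \prod_J\alpha(J,A\cap J)\prod_{i\in A}(-bq^{-p_i})\prod_{i,j\in A,\ i<j}\big(1+(q-1)x_j\big).$$

Expand the last product as a sum over graphs on $A$, and group the graphs by their set $B$ of non-isolated vertices. A graph with this set $B$ has at least $|B|/2$ edges. Write $|q-1|=(k|q-1|)\cdot k^{-1}$, where $k|q-1|\le1$. Since $|B|\le k$, the total absolute weight of these graphs is at most

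$$(k|q-1|)^{|B|/2}(1+1/k)^{|B|^2/2}\le\eta^{|B|}.$$

For fixed $B$, the sum over $A$ with $B\subset A\subset Z$ factors over the maximal intervals $J$ of $Z$. Since $|bq^{-p_i}|\le1$, the factors have the following bounds in absolute value:

- $2^{|J|}$, if $|J|\ge2$;
- $1$, if $J=\{i\}$ and $i\in B$;
- $\alpha_i|1-bq^{-p_i}|$, if $J=\{i\}$ and $i\notin B$.

Let $Z_1$ be the union of the one-element intervals of $Z$. Summing over $B$ gives

$$|T(Z)|\le4^{|Z\setminus Z_1|}\prod_{i\in Z_1}\big(\alpha_i|1-bq^{-p_i}|+\eta\big).$$

Let $U_j$ count the $j$-subsets of $\{1,\dots,n\}$ whose maximal intervals all have length at least two. Such a set is determined by the starting points and lengths of its intervals. Hence, for $0<\tau\le1/2$,

$$U_j\tau^j\le(1+\tau^2+\tau^3+\cdots)^n\le e^{2\tau^2n}.$$

For $1\le j\le k$, the choice $\tau=\sqrt{j/n}$ gives $j!\,U_j\le(e^2\sqrt{kn})^j$. This also holds for $j=0$. With $Y=\sum_{s\in R(x)}|1-be^{-ts}|+\eta n$, we obtain

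$$k!\sum_Z|T(Z)|\le k!\sum_{j=0}^k4^jU_j\frac{Y^{k-j}}{(k-j)!}\le\big(Y+4e^2\sqrt{kn}\big)^k.$$

Since $\eta n=O_t(\sqrt{kn})$, the lemma follows. □

### 4.2. A Weighted Inequality for Exchanges

For every integer $l$, we have

$$g(x)\big(1-\cos2\pi l\delta(x)\big)\ge0\qquad\text{for all }x, \tag{8}$$

because $g$ is negative only where $\delta=0$. This property of VT codes turns the cancellation in Lemma 4 into an upper bound on the mass of an exchange.

**Lemma 5.** *Fix $\varepsilon,\theta,\kappa>0$, $\lambda\in\{0,1\}$ and $l\in\mathbb Z$. Let $\mathcal U$ be the set of $x\in\mathcal X^n$ with*

$$\Big|\int e^{-(\lambda+2\pi\mathrm il)s}\,d\nu_x(s)\Big|\ge\theta.$$

*There is $\gamma>0$ such that, for large $n$, every $\varepsilon$-regular exchange satisfies*

$$\sum_{x\in\mathcal U}g(x)\big(1-\cos2\pi l\delta(x)\big)e^{\lambda v(x)/N}\le e^{-\gamma n}\sum_x|g(x)|e^{\lambda v(x)/N}+e^{\kappa n}\sum_yu(y)e^{\lambda v(y)/N}.$$

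**Proof.** We may assume $\theta\le1/e$. Let $t_0=\lambda$, $t_1=\lambda+2\pi\mathrm il$, and $A_i(x)=\sum_{s\in R(x)}e^{-t_is}$. Then $|A_i(x)|\ge\theta r(x)$ on $\mathcal U$ for $i=0,1$.

Divide the words of $\mathcal U$ with at least $\varepsilon n$ runs into $O(n^4)$ classes, according to $r(x)$ and the integer parts of $A_0$, $\operatorname{Re}A_1$ and $\operatorname{Im}A_1$. Fix a class $\mathcal U'$ and a word $x^*\in\mathcal U'$, and put $r=r(x^*)$.

Let $k=\lfloor\sigma n\rfloor$, where $\sigma>0$ is small in terms of the fixed parameters. Let $\Psi$ be the indicator of the words of length $n-k$ that are subsequences of a word in $\mathcal U'$. Put $W=D^k\Psi$. Then

$$W\ge0\ \text{ on }\mathcal X^n,\qquad W\ge(r-2k)^k\ \text{ on }\mathcal U'. \tag{9}$$

Choose $b_i$ with $|b_i|=\theta$ so that $b_iA_i(x^*)$ is real and at least $\theta^2r$. Let $L_i$ be the operator (7) with parameters $t_i$ and $b_i$.

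If $L_i\Psi(x)\ne0$, then $x$ shares a subsequence of length $n-k$ with a word of $\mathcal U'$. By (5), $r(x)=r+O(k)$ and $A_i(x)=A_i(x^*)+O(k)$. The inequality $|1-z|\le1-\operatorname{Re}z+|z|^2/2$ now gives

$$\sum_{s\in R(x)}|1-b_ie^{-t_is}|\le(1+\theta^2/2)\,r(x)-\operatorname{Re}\big(b_iA_i(x)\big)\le(1-\theta^2/2)\,r+O(k).$$

Since $r\ge\varepsilon n$, Lemma 4 shows that, for small $\sigma$ and all $x$,

$$|L_i\Psi(x)|\le(1-\theta^2/4)^k(r-2k)^ke^{\lambda v(x)/N}. \tag{10}$$

Separating the term $j=0$ in (7), we can write $L_i\Psi=e^{t_iv/N}W+D\varphi_i$, where

$$\varphi_i=\sum_{j=1}^k\binom kj(-b_i)^jD^{j-1}M_{t_i}D^{k-j}\Psi.$$

If $\varphi_i(y)\ne0$, then $y$ has a subsequence in the support of $\Psi$, so $r(y)\le r+2k$. Deletions increase neither $r$ nor $v$. For small $\sigma$ we have $6k\le r$, and therefore

$$|\varphi_i(y)|\le2^k(r+2k)^ke^{\lambda v(y)/N}\le4^k(r-2k)^ke^{\lambda v(y)/N}. \tag{11}$$

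Let $E_i=\sum_xg(x)e^{t_iv(x)/N}W(x)$. By (2), (10) and (11),

$$\frac{|E_i|}{(r-2k)^k}\le(1-\theta^2/4)^k\sum_x|g(x)|e^{\lambda v(x)/N}+4^k\sum_yu(y)e^{\lambda v(y)/N}. \tag{12}$$

On the other hand,

$$E_0-\operatorname{Re}\big(\mathbf e(-la/N)E_1\big)=\sum_xg(x)\big(1-\cos2\pi l\delta(x)\big)e^{\lambda v(x)/N}W(x).$$

By (8) and (9), the class $\mathcal U'$ thus contributes at most twice the right side of (12) to the sum in the lemma. Choose $\sigma$ so that also $4^\sigma<e^\kappa$, and add over the $O(n^4)$ classes. □

### 4.3. Periodic Profiles

Lemma 5 gives no information on words with $l\delta(x)=0$. It therefore cannot exclude an exchange in which every $\delta(x)$ is a multiple of $1/h$ and the profiles have period $1/h$. We handle this case by comparing two deletions made in opposite orders. The next lemma supplies the test function.

For $\nu\in\mathcal P$, let $F_\nu$ be its distribution function and $Q_\nu$ its quantile function. For a smooth function $K:(\mathbb R/\mathbb Z)^2\to\mathbb C$, put

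$$\Lambda_K(\nu)=\iint_{\substack{0<s,t<1\\ s+t>1}}\partial_2K\big(Q_\nu(s),Q_\nu(t)\big)\,ds\,dt.$$

Weak convergence implies convergence of quantile functions almost everywhere, so $\Lambda_K$ is continuous on $\mathcal P$.

**Lemma 6.** *Let $h\ge2$, and let $\nu$ be a probability measure on $\mathbb R/\mathbb Z$ with a bounded density of period $1/h$. If $\nu$ is not Lebesgue measure, then there are a smooth $K$ and $\eta_0>0$ such that:*

1. *$K(s,t)=-K(t,s)$ and $K(s+1/h,t)=\mathbf e(1/h)K(s,t)$;*
2. *$K(s,t)=0$ whenever $s,t\in[0,1]$ and $|F_\nu(s)+F_\nu(t)-1|<\eta_0$;*
3. *$\Lambda_K(\nu)=1$.*

**Proof.** Regard $\nu$ as a periodic measure on $\mathbb R$, and write $\nu(\xi)=\int_{\mathbb R}\xi\,d\nu$. Extend $F=F_\nu$ continuously so that $F(s+1/h)=F(s)+1/h$. Put $\zeta=\mathbf e(1/h)$.

Suppose that $I_1,I_2$ are short compact intervals with

$$F(I_1)+F(I_2)\subset\big(j/h,(j+1)/h\big)\quad\text{for some }j\in\mathbb Z. \tag{13}$$

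For smooth real functions $\xi_i$ supported in $I_i$, define

$$\psi_i(s)=\sum_{m\in\mathbb Z}\zeta^m\xi_i(s-m/h),\qquad K(s,t)=\psi_1(s)\psi_2(t)-\psi_2(s)\psi_1(t).$$

Property 1 is immediate, and property 2 follows from (13) and compactness.

Since $\nu$ has no atoms,

$$\Lambda_K(\nu)=\iint_{[0,1)^2}\lfloor F(s)+F(t)\rfloor\,\partial_2K(s,t)\,d\nu(s)\,d\nu(t).$$

By property 1, the integral of $\partial_2K$ in either variable vanishes. We may therefore replace the floor by $-\{F(s)+F(t)\}$, where braces denote the fractional part. This function is 1-periodic in each variable.

For $\tau\in(j/h,(j+1)/h)$, we have

$$\sum_{m,m'=0}^{h-1}\zeta^{m+m'}\Big\{\tau+\frac{m+m'}h\Big\}=\zeta^{-j}\sum_{i=0}^{h-1}i\zeta^i=\frac{h\zeta^{-j}}{\zeta-1}.$$

Substituting the definition of $K$ gives

$$\Lambda_K(\nu)=\frac{h\zeta^{-j}}{1-\zeta}\big(\nu(\xi_1)\nu(\xi_2')-\nu(\xi_2)\nu(\xi_1')\big). \tag{14}$$

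If (14) is nonzero for some choice, we rescale $K$ and are done.

Suppose that it always vanishes, and let $t_0\in\mathbb R$. Since $F$ carries $\nu$ to Lebesgue measure, some $s_0$ in the support of $\nu$ has $F(s_0)+F(t_0)\notin\frac1h\mathbb Z$. Take intervals $I_1$ and $I_2$ around $s_0$ and $t_0$ that satisfy (13), and fix $\xi_1$ with $\nu(\xi_1)>0$.

By (14), $\nu(\xi_2')=\rho\,\nu(\xi_2)$ for all $\xi_2$ supported in $I_2$, where $\rho=\nu(\xi_1')/\nu(\xi_1)$. Thus $\nu'=-\rho\nu$ near $t_0$ in the sense of distributions, and the density there is $Ce^{-\rho t}$ for some $C\ge0$. Since $t_0$ was arbitrary, the density is real analytic and is a single exponential on all of $\mathbb R$. Being periodic, it is constant, which is a contradiction. □

### 4.4. Nearly Perfect Exchanges Have Uniform Profiles

The next lemma makes no assumption on VT-weights.

**Lemma 7.** *Fix $0<\varepsilon\le1$ and $\kappa>0$. Consider a sequence of nonzero $\varepsilon$-regular exchanges, with $n\to\infty$ and $\|u\|\le e^{-\kappa n}\|g\|$. Then, for large $n$,*

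$$\sum_{x\notin V}g(x)\ge\frac\varepsilon3\|g\|. \tag{15}$$

*If $x\notin V$ is drawn with probability proportional to $g(x)$, then $\nu_x$ converges in probability to Lebesgue measure.*

**Proof.** Taking $\varphi=1$ in (2) gives $\varepsilon n\sum_{x\in V}|g(x)|\le n\sum_{x\notin V}g(x)+\|u\|$, which implies (15).

By compactness, we may pass to a subsequence along which the law of $\nu_x$ converges to a probability measure $\mu$ on $\mathcal P$. It suffices to show that the support of $\mu$ contains only Lebesgue measure. Suppose that it contains another measure $\nu$.

Drops of distinct runs are distinct integers, so $\nu_x(I)\le(N|I|+1)/(\varepsilon n)$ for every interval $I$. Hence $\nu$ has density at most $1/\varepsilon$, and we can view it as a measure on $\mathbb R/\mathbb Z$.

*Step 1: the residues lie in a subgroup.* Let $h$ be the greatest common divisor of the nonzero integers $l$ with $\int\mathbf e(-ls)\,d\nu(s)\ne0$. Then $\nu$ has period $1/h$. Finitely many of these $l$ already have greatest common divisor $h$, and their Fourier coefficients stay bounded away from zero on an open neighborhood $\mathcal O$ of $\nu$.

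Apply Lemma 5 to each of them, with $\lambda=0$ and with $\kappa/2$ in place of $\kappa$. If $l\delta(x)\ne0$, then $1-\cos2\pi l\delta(x)\ge8/N^2$. Thus

$$\sum_{x:\ \nu_x\in\mathcal O,\ h\delta(x)\ne0}|g(x)|\le e^{-\Omega(n)}\|g\|. \tag{16}$$

If $h=1$, this contradicts (15) and $\mu(\mathcal O)>0$. Hence $h\ge2$.

*Step 2: a test function built from two deletions.* Take $K$ and $\eta_0$ from Lemma 6. Since $F_\nu$ and $\Lambda_K$ are continuous, we can shrink $\mathcal O$ so that every $\tilde\nu\in\mathcal O$ satisfies

$$\sup|F_{\tilde\nu}-F_\nu|<\eta_0/4,\qquad|\Lambda_K(\tilde\nu)-1|\le h^{-2}. \tag{17}$$

Let $\chi:\mathcal P\to[0,1]$ be continuous, with $\chi(\nu)=1$ and with compact support in $\mathcal O$. Define

$$G(x)=\frac{r(x)^2}{N^2}\chi(\nu_x)\Lambda_K(\nu_x),\qquad\varphi(y)=\sum_{z\in\mathcal B_D(y)}K\Big(\frac{a-v(y)}N,\frac{v(y)-v(z)}N\Big)\chi(\nu_z).$$

We claim that

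$$D\varphi(x)=-N\,\mathbf e(-\delta(x))\,G(x)+o(n), \tag{18}$$

uniformly over the words in the support of $g$ that are not counted in (16).

Two deletions move the profile by $o(1)$. Thus, if $\nu_x\notin\mathcal O$, both $D\varphi(x)$ and $G(x)$ vanish for large $n$. In the remaining case, $\nu_x\in\mathcal O$ and $h\delta(x)=0$. Lemma 6(1) then gives

$$D\varphi(x)=\mathbf e(-\delta(x))\sum_{y\in\mathcal B_D(x)}\ \sum_{z\in\mathcal B_D(y)}K\Big(\frac{v(x)-v(y)}N,\frac{v(y)-v(z)}N\Big)\chi(\nu_z). \tag{19}$$

Number the $r=r(x)$ runs from left to right, and let $s_i$ be the drop of run $i$ divided by $N$. Each term of (19) comes from deleting a symbol of some run $i$ and then a symbol of some run $j$ of $x$. If the first deletion merges two runs, we assign the merged run to either one. By (3), the kernel in this term is

$$K(s_i,\ s_j-I_{ij}/N),$$

where $I_{ij}\in\{0,1\}$ is the symbol of run $\max(i,j)$. There are three cases.

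- If $j=i$, the kernel is $O(1/N)$ by antisymmetry. These terms total $O(1)$.
- If $|i-j|=1$, the two ranks add up to $r+O(1)$ by (4). Hence $F_{\nu_x}(s_i)+F_{\nu_x}(s_j)=1+o(1)$. By (17) and Lemma 6(2), these terms vanish for large $n$.
- Every ordered pair with $|i-j|\ge2$ occurs exactly once. The pairs $(i,j)$ and $(j,i)$ produce the same word $z$.

In the last case, expand the kernel as

$$K(s_i,s_j)-\frac{I_{ij}}N\,\partial_2K(s_i,s_j)+O(N^{-2}).$$

The leading terms for $(i,j)$ and $(j,i)$ carry the same factor $\chi(\nu_z)$, so they cancel exactly. Since $\chi(\nu_z)=\chi(\nu_x)+o(1)$, the double sum in (19) equals

$$-\frac{\chi(\nu_x)}N\sum_{i,j}I_{ij}\,\partial_2K(s_i,s_j)+o(n).$$

By (4), apart from $O(r)$ pairs, $I_{ij}=1$ exactly when the ranks of the two runs add up to more than $r$. Indeed, this is clear for two runs of the same symbol, while for a 0-run $i$ and a 1-run $j$ the ranks add up to $r+(j-i)/2+O(1)$.

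On the interval $((k-1)/r,k/r]$, the function $Q_{\nu_x}$ equals the drop of rank $k$ divided by $N$. Hence

$$\sum_{i,j}I_{ij}\,\partial_2K(s_i,s_j)=r^2\Lambda_K(\nu_x)+O(r).$$

This proves (18).

*Step 3: the contradiction.* We have $\varphi=O(n)$, $D\varphi=O(n^2)$ and $G=O(1)$ everywhere. Therefore (2), (16) and (18) give

$$\sum_xg(x)\,\mathbf e(-\delta(x))\,G(x)=o(\|g\|). \tag{20}$$

Next, let $\varphi_0(y)=r(y)\chi(\nu_y)\Lambda_K(\nu_y)/N^2$. This function is bounded, and uniform continuity gives $D\varphi_0=G+o(1)$ on the support of $g$. By (2), $\sum_xg(x)G(x)=o(\|g\|)$. Subtracting (20) removes the words of $V$ and leaves

$$\sum_{x\notin V}g(x)\big(1-\mathbf e(-\delta(x))\big)G(x)=o(\|g\|). \tag{21}$$

Discard the words counted in (16). In every remaining nonzero term, $\nu_x\in\mathcal O$ and $\mathbf e(-\delta(x))$ is an $h$th root of unity other than 1. By (17),

$$\operatorname{Re}\Big[\big(1-\mathbf e(-\delta(x))\big)\Lambda_K(\nu_x)\Big]\ge1-\cos\frac{2\pi}h-\frac2{h^2}\ge\frac6{h^2}.$$

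Also $r(x)/N\ge\varepsilon/2$. Taking real parts in (21), we get $\sum_{x\notin V}g(x)\chi(\nu_x)=o(\|g\|)$. With (15), this gives $\int\chi\,d\mu=0$. That is impossible, since $\chi(\nu)=1$ and $\nu$ is in the support of $\mu$. □

### 4.5. Proof of Proposition 1

We may assume $\varepsilon\le1$. For Lebesgue measure,

$$\Big|\int_0^1e^{-(1+2\pi\mathrm i)s}\,ds\Big|=\frac{1-e^{-1}}{\sqrt{1+4\pi^2}}>\frac1{20}.$$

Apply Lemma 5 with $\lambda=l=1$, $\theta=1/20$, and $\kappa/2$ in place of $\kappa$. Let $\gamma$ be the resulting constant, and put $c=\frac13\min(\gamma,\kappa/2)$.

Suppose that the proposition fails for this $c$ and infinitely many $n$. The corresponding exchanges satisfy the hypotheses of Lemma 7. By Lemmas 1 and 7, for large $n$, the words $x\in\mathcal U\setminus V$ with $v(x)\ge(1/4-c)n^2$ carry $g$-mass at least $\varepsilon\|g\|/4$. The left side in Lemma 5 is therefore at least

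$$\frac{2\varepsilon}{N^2}\,\|g\|\,e^{(1/4-c)n^2/N}.$$

If $u(y)\ne0$, then $y$ is a subsequence of a word in the support of $g$. Thus both $g$ and $u$ are supported on $\{v\le(1/4+c)n^2\}$. The right side in Lemma 5 is at most

$$\big(e^{-\gamma n}+e^{-\kappa n/2}\big)\|g\|\,e^{(1/4+c)n^2/N}\le2e^{-3cn}\|g\|\,e^{(1/4+c)n^2/N}.$$

Comparing the two bounds gives $\varepsilon/N^2\le e^{-cn}$, which is false for large $n$. □

## 5. Conclusions

For large $n$, each VT code is the unique optimum of both the integer program and its LP relaxation, once an exponentially small fraction of the variables is set to zero. No's inequalities hold beyond the median up to an additive error $2^{\varepsilon n}$. To the same accuracy, one central layer determines any code that contains it and is at least as large as the corresponding VT code.

We have not proved the full conjecture, or the exact inequality (1) in this range. The error $2^{\varepsilon n}$ comes only from words with few runs, which Lemma 3(2) handles by counting. The constant $c$ depends on $\varepsilon$, and the compactness argument in Lemma 7 gives no explicit threshold for $n$.

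Two problems remain. By Theorem 2, the exact inequality (1) up to $(1/4+c)n^2$ would follow for large $n$ if, for some fixed $\varepsilon>0$, no exchange of at most $2^{\varepsilon n}$ words could enlarge a VT code. Removing the restriction on VT-weights requires an argument that does not apply to fractional codes, as Remark 1 shows.
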